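# Minimax regression estimates for responses with arbitrarily dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the responses in a regression sample be bounded by $L$. Suppose they are replaced by values which may depend in any way on the whole sample and have root mean square error at most $\Delta$. Synthetic responses for censored data are of this kind.

We prove that, for every design, every convex class of regression functions and every norm, the smallest error which can be guaranteed with probability $1-\beta$ is
$$R_n+\omega(\Delta)+\omega\big(L\sqrt{\ln(1/\beta)/n}\big)$$
up to universal constants. Here $R_n$ is the ordinary minimax risk and $\omega$ is the modulus of continuity. The proof converts an arbitrary learning algorithm into one which tolerates the errors. For the $\mathcal L_2$ error it needs neither convexity nor knowledge of the design, and its number of calls has the optimal exponential order. Ordinary splitting of the sample does not tolerate such errors: we give a counterexample to Theorem 4.3 of Dippon and Winter (2006).

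*Key words and phrases:* censored data, measurement errors, minimax risk, modulus of continuity, reverse hypercontractivity, splitting of the sample.

## 1 Introduction

### 1.1 Regression with errors in the dependent variable

Let $(X,Y^\star),(X_1,Y_1^\star),\dots,(X_n,Y_n^\star)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $n\ge2$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E[Y^\star\mid X=x]$. The norm and inner product of $\mathcal L_2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$.

The statistician sees only $(X_1,\bar Y_1),\dots,(X_n,\bar Y_n)$. The $\bar Y_i$ are arbitrary real random variables, and each of them may depend on the entire sample. We measure their accuracy by
$$\Delta_n^2:=\frac1n\sum_{i=1}^n|\bar Y_i-Y_i^\star|^2 .$$
The question is what these errors cost when $m$ is estimated.

### 1.2 Synthetic responses for right censored data

Let $Y$ be a lifetime and $C$ a censoring time, independent of $(X,Y)$, with survival function $G$. One observes $X$, $Z=\min\{Y,C\}$ and $\delta=I_{[Y<C]}$. For $\alpha\in\mathbb R$, the transformation
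$$Y^\star=(1+\alpha)\int_0^Z\frac{dt}{G(t)}-\alpha\frac{\delta Z}{G(Z)}\tag{1.1}$$
of Fan and Gijbels (1994) satisfies $\mathbf E[Y^\star\mid X]=\mathbf E[Y\mid X]$.

In applications $G$ is estimated from the sample. The resulting $\bar Y_i$ are dependent, so theorems for i.i.d. data no longer apply to them. The same happens with other imputed responses and pseudo-outcomes.

### 1.3 Known results

Bounds of the form "rate for exact data plus $\Delta_n^2$" have been obtained for one estimate at a time. Kohler (2006) treated least squares estimates, and Dippon and Winter (2006) treated smoothing splines. Kennedy (2023) and Foster and Syrgkanis (2023) allow general estimates. Their general bounds use a separate sample for the nuisance functions and assume that the estimate is stable or has a guarantee under the perturbed distribution.

General minimax principles are available for special losses.

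- For one linear functional on a convex class, the risk is determined by a modulus of continuity (Donoho (1994)). Juditsky and Nemirovski (2020) treat sets and norms with additional structure, in general up to logarithmic factors.
- If the loss is the natural metric of the experiment, entropy methods give robust estimates. See Birgé (2006), Rakhlin, Sridharan and Tsybakov (2017), and Li and Neykov (2026).
- In Huber's contamination model, Chen, Gao and Ren (2016, 2018) proved a general lower bound of the form "uncontaminated rate plus modulus". They matched it for losses comparable to total variation and in particular examples.
- Lower bounds at high confidence are developed by Ma, Verchand and Samworth (2024). Lugosi and Mendelson (2019) give upper bounds for an unconstrained mean in a general norm.

For a general convex class and a general norm, we know of no formula for the ordinary minimax risk and of no result which matches such lower bounds.

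There are also reductions which use a learner as a black box, but they change the rate. Running it on disjoint blocks raises the confidence to $1-\beta$ and divides the sample size by $\ln(1/\beta)$. Running it on all labelings, as in Hopkins, Kane, Lovett and Mahajan (2022), requires a testing sample much larger than the learning sample.

Our construction uses three known ideas. Added noise limits the information that can leak from a testing sample (Dwork et al. (2015)). Reverse hypercontractivity (Borell (1982); Mossel, Oleszkiewicz and Sen (2013)) bounds the probability of a good event from below after noise is added; Liu, van Handel and Verdú (2020) use it in this way for converse coding theorems. Pairwise tests between convex sets select among estimates (Birgé (2006); Juditsky and Nemirovski (2022)).

### 1.4 Regularity assumptions

The first assumption holds throughout. The others are invoked where needed.

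**(A1)** $|Y^\star|\le L$ for a known $L>0$. The statistician's random numbers are independent of $(X_i,Y_i^\star,\bar Y_i)_{i\le n}$.

**(A2)** $m$ belongs to a known convex set $\mathcal F$ of measurable functions bounded by $L/2$. The loss is a seminorm $\|\cdot\|$ on a linear space containing $\mathcal F$. In this seminorm, $\mathcal F$ is bounded and has a countable dense subset $\mathcal F_0$.

**(A3)** $0\le Y\le B$, the variable $C\ge0$ is independent of $(X,Y)$, and $G(B)\ge\gamma$, with known $B,\gamma>0$.

No assumption is made on $\mu$. Assumption (A2) covers supremum and $\mathcal L_q$ norms, losses for derivatives, and prediction under a different covariate distribution. Under (A2) define
$$\omega(\epsilon):=\sup\{\|f-g\|:\ f,g\in\mathcal F,\ \|f-g\|_\mu\le\epsilon\}.$$
Replacing $g$ by $f+(g-f)/c$ gives the first of the following inequalities, and the first implies the second:
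$$\omega(c\epsilon)\le c\,\omega(\epsilon)\quad(c\ge1),\qquad \omega(\epsilon+\epsilon')\le\omega(\epsilon)+\omega(\epsilon').\tag{1.2}$$

### 1.5 Discussion of the main results

The three sources of difficulty, namely noise, measurement errors and high confidence, contribute additively. However complicated the ordinary minimax problem is, the other two contributions are determined by pairs of functions. Every known minimax rate under (A2) therefore yields the exact rate with dependent errors, at every confidence level.

The underlying reduction works separately for each regression function. It thus also preserves the adaptation properties of a learner, with no stability assumption. In general it is computationally expensive, and we show that this is unavoidable. For Kaplan–Meier responses an arbitrarily slowly growing number of calls suffices.

### 1.6 Outline

Section 2 defines the estimates and Section 3 states the main results. Section 4 treats censored data and contains two negative results. The proofs are in Sections 5 and 6. Appendix A covers Gaussian regression with fixed design, and Appendix B contains two lemmata.

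## 2 Definition of the estimate

Put $n_l=\lceil n/2\rceil$ and $n_t=n-n_l\ge n/3$. Indices $i\le n_l$ form the learning data and the others form the testing data. We define two estimates. Variant I is for the $\mathcal L_2$ error and does not use $\mu$. Variant II is for the loss in (A2) and uses $\mu$ and $\mathcal F$.

### 2.1 Random rounding

Truncate each $\bar Y_i$ to $[-L,L]$ and call the result $\tilde Y_i$. Draw conditionally independent signs $U_1,\dots,U_n\in\{-1,1\}$ with means $\tilde Y_i/(2L)$. All later steps use only the pairs $(X_i,U_i)$.

### 2.2 Repeated calls of a learner

A *learner* $A$ is a measurable, possibly randomized rule which maps samples to functions. A *copy* of the learning data is produced as follows. Independently for each $i\le n_l$, keep $(X_i,U_i)$ with probability $1/3$. Otherwise replace it

- by $X_i$ and a fair sign, in variant I;
- by a new draw from $\mu$ and a fair sign, in variant II.

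Finally multiply all signs by $6L$.

Apply $A$ to $M$ conditionally independent copies and call the results $f_1,\dots,f_M$. In variant I these functions are truncated to $[-L,L]$. In variant II we require $A$ to take values in $\mathcal F_0$. Rounding to a nearly closest element achieves this and at most doubles the error, up to an arbitrarily small term.

**Definition 2.1 (Benchmark)** *Let $Q_m$ be the distribution of $(X,Y')$ with $X\sim\mu$, $Y'\in\{-6L,6L\}$ and $\mathbf E[Y'\mid X]=m(X)$. Let $A_m$ be the output of $A$ on an i.i.d. sample of size $n_l$ from $Q_m$.*

*In variant II, $r_n$ is the smallest median of $\|A_m-m\|$. In variant I, $r_n$ is the smallest conditional median of $\|A_m-m\|_\mu$ given the covariates, evaluated at $X_1,\dots,X_{n_l}$.*

Thus $r_n$ describes the learner on an ordinary sample without measurement errors. Any distribution-free bound for responses bounded by $6L$ controls it.

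### 2.3 Selection via splitting of the sample

The estimate is $m_n=f_{\hat\jmath}$, where ties are resolved by the smallest index. In variant I,
$$\hat\jmath:=\arg\min_{j\le M}\Big(\frac1{n_t}\sum_{i>n_l}|f_j(X_i)-2LU_i|^2+\frac{144L^2\ln j}{n_t}\Big).\tag{2.1}$$

In variant II, put $D_{jk}=\|f_j-f_k\|$ and
$$\mathcal C_{jk}=\{f\in\mathcal F:\|f-f_j\|\le D_{jk}/3\}.$$
Let $w_{jk}$ be the element of smallest norm in the $\mathcal L_2(\mu)$-closure of the convex set $\mathcal C_{jk}-\mathcal C_{kj}$. It has a version bounded by $L$. For $j<k$ we say that *$j$ beats $k$* if
$$\frac1{n_t}\sum_{i>n_l}2LU_i\,w_{jk}(X_i)\ \ge\ \inf_{f\in\mathcal C_{jk}}\langle w_{jk},f\rangle-\frac12\|w_{jk}\|_\mu^2 .\tag{2.2}$$
Otherwise $k$ beats $j$. Set
$$p_j=3\,\omega\big(L\sqrt{768(\ln j)/n}\big),\qquad q_j=\max\big(\{p_j\}\cup\{D_{jk}:\ k\text{ beats }j,\ D_{jk}>p_k\}\big),$$
and let $\hat\jmath$ minimize $q_j$.

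## 3 Main results

Fix $\mu$, $L$, $\mathcal F$ and $\|\cdot\|$, and consider all distributions with design $\mu$ which satisfy (A1) and (A2). Let
$$R_n:=\inf_{\hat m}\sup\mathbf E\|\hat m-m\|$$
be the minimax risk when the $Y_i^\star$ are observed exactly.

Let $R_n(\Delta,\beta)$ be the infimum of all $\rho$ for which some estimate based on the $(X_i,\bar Y_i)$ satisfies $\mathbf P[\|\hat m-m\|>\rho]\le\beta$. This is required for all these distributions and all $\bar Y_1,\dots,\bar Y_n$ with $\Delta_n\le\Delta$ a.s.

**Theorem 3.1 (Minimax risk)** *There are universal constants $c_1,c_2>0$ with the following property. Assume (A2), let $\Delta\ge0$ and $0<\beta\le1/8$, and put*
$$\Psi(\Delta,\beta)=R_n+\omega(\Delta)+\omega\big(L\sqrt{\ln(1/\beta)/n}\big).$$
*Then*
$$c_1\Psi(\Delta,\beta)\le R_n(\Delta,\beta)\le c_2\Psi(\Delta,\beta).$$
*Moreover, a single estimate satisfies, for all errors and all such $\beta$,*
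$$\mathbf P\big[\|m_n-m\|>c_2\Psi(\Delta_n,\beta)\big]\le\beta,\qquad \mathbf E\|m_n-m\|\le c_2\big(R_n+\mathbf E\,\omega(\Delta_n)\big).$$

**Remark 3.1** Take a Hölder ball of order $p$, the uniform design on $[0,1]^d$ and the supremum norm. Then $R_n\asymp(\ln n/n)^{p/(2p+d)}$ (Stone (1982)) and $\omega(\epsilon)\asymp\min\{1,\epsilon\}^{2p/(2p+d)}$. Hence
$$R_n(\Delta,\beta)\asymp\min\{1,\ \Delta^2+\ln(n/\beta)/n\}^{p/(2p+d)}.$$

**Remark 3.2** Convexity cannot be dropped. Let $L=1$, let $\mu$ be uniform on $\lceil n^{3/2}\rceil$ points, and let $\|f\|=|f(x_0)|$ for a further point $x_0$. Let $\mathcal F$ consist of $0$ and all functions on these points with $|f|\equiv1/2$ and $f(x_0)=1/2$. Then $\omega(\epsilon)=0$ for $\epsilon<1/2$.

The number of points sampled at least twice tends to infinity in probability. Products of two responses at these points estimate $m^2\in\{0,1/4\}$, so $R_n\to0$.

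With probability at least $3/4$, at most $4\sqrt n$ observations share their covariate with another one. On that event, set their responses to zero. If $Y^\star\in\{-1,1\}$, the remaining responses are independent fair signs, both for $m=0$ and for a uniformly chosen $m\ne0$. Hence $R_n(2n^{-1/4},1/8)\ge1/4$.

The upper bound in Theorem 3.1 comes from the next result. For $t>0$ write
$$\varepsilon_t^2:=\Delta_n^2+6L^2t/n .$$

**Theorem 3.2 (Arbitrary learner, arbitrary norm)** *Assume (A2) and use variant II with any learner. With probability at least $1-4e^{-t}$, the condition*
$$n\varepsilon_t^2\le3L^2\ln M\tag{3.1}$$
*implies*
$$\|m_n-m\|\le4r_n+48\,\omega(\varepsilon_t).$$
*If $M\ge e^n$, condition (3.1) can be omitted.*

**Theorem 3.3 (Arbitrary learner, unknown design)** *Assume only (A1).*

*(a) Let $f_1,\dots,f_M$ be any functions bounded by $L$ which are computed from $(X_i,U_i)_{i\le n_l}$ and independent random numbers. Select one by (2.1). With probability at least $1-4e^{-t}$,*
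$$\|f_{\hat\jmath}-m\|_\mu^2\le\min_{j\le M}\Big(3\|f_j-m\|_\mu^2+\frac{1728L^2\ln j}{n}\Big)+288\,\varepsilon_t^2 .$$

*(b) Use variant I with any learner. With probability at least $1-6e^{-t}$, condition (3.1) implies*
$$\|m_n-m\|_\mu^2\le3r_n^2+864\,\varepsilon_t^2 .$$
*If $M\ge e^n$, condition (3.1) can be omitted, and with a universal constant $c_3$,*
$$\mathbf E\|m_n-m\|_\mu^2\le6\,\mathbf E\|A_m-m\|_\mu^2+c_3\big(\mathbf E\Delta_n^2+L^2/n\big).\tag{3.2}$$

**Remark 3.3** Part (a) needs no repeated calls. One random rounding makes splitting of the sample valid after any preprocessing of the responses. We have not optimized the constants.

**Remark 3.4** Suppose the $(X_i,\bar Y_i)$ are i.i.d. with regression function $\bar m$ and $|\bar Y_i|\le L/3$. For any $f$ bounded by $L/3$, take $Y_i^\star=\bar Y_i-\bar m(X_i)+f(X_i)$. Then (3.2) gives
$$\mathbf E\|m_n-f\|_\mu^2\le6\,\mathbf E\|A_f-f\|_\mu^2+c_3\big(\|\bar m-f\|_\mu^2+L^2/n\big).$$
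So every risk bound for a correctly specified model yields an oracle inequality under misspecification. If pseudo-outcomes are built from a separate sample, only their conditional bias is charged.

## 4 Censored data and two negative results

Let $H(u)=\#\{i:Z_i\ge u\}$ and let
$$G_n(t)=\prod_{u\le t}\Big(1-\frac{\#\{i:Z_i=u,\ \delta_i=0\}}{H(u)}\Big),\qquad \frac00:=0,$$
be the Kaplan–Meier estimate computed from the whole sample. Define $\bar Y_i$ by (1.1) with $\max\{G_n,\gamma\}$ in place of $G$.

**Theorem 4.1 (Censored data)** *Assume (A3) and put $L=2(1+2|\alpha|)B/\gamma$. Then*
$$\mathbf E\Delta_n^2\le\frac{L^2\ln(1/\gamma)}{\gamma^2n}.$$
*For any learners and any $M=M_n\to\infty$, variant I satisfies*
$$\|m_n-m\|_\mu^2\le3r_n^2+O_P(1/n).$$
*If (A2) also holds, the estimate of Theorem 3.1 satisfies $\mathbf E\|m_n-m\|\le c(\gamma)R_n$.*

**Remark 4.1** Neither continuity of $G$ nor the tail condition (3.1) of Dippon and Winter is required. If $Y$ and $C$ are only conditionally independent and $G(B\mid x)\ge\gamma$, use $G(t\mid X)$ in (1.1). Section 3 then applies to any estimate $\hat G\ge\gamma$ fitted on the same sample, with
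$$|\bar Y_i-Y_i^\star|\le\frac L{2\gamma}\sup_{t\le Z_i}|\hat G(t\mid X_i)-G(t\mid X_i)|.$$

Next consider the adaptive estimate of Dippon and Winter for $d=1$ and $L=1$. For $1\le k\le(\ln n)^2$ and $\lambda\in\{2^{-j}\ln n:0\le j\le n\}$, let $\mathcal S_{k,\lambda}y$ minimize
$$\frac1{n_l}\sum_{i\le n_l}|f(X_i)-y_i|^2+\lambda\int_0^1|f^{(k)}|^2 .$$
They take $y_i=\bar Y_i$ and truncate the splines to $[-1,1]$. Their estimate $m_n^{DW}$ is the one with the smallest squared error on the testing responses $\bar Y_i$.

**Theorem 4.2 (Failure of ordinary splitting)** *Let $X$ be uniform on $[0,1]$ and $Y^\star=m(X)=X/4$. There are constants $c_4,c_5>0$ and responses with $\Delta_n^2\le c_4/n$ and $\max_i|\bar Y_i-Y_i^\star|\le1$ such that*
$$\liminf_{n\to\infty}\mathbf P\big[\|m_n^{DW}-m\|_\mu^2\ge c_5n^{-3/5}\big]\ge1/8 .$$

**Remark 4.2** In this example, Theorem 4.3 of Dippon and Winter asserts the rate $((\ln n)^2/n)^{2/3}$. The proof of their Lemma 5.2 treats the testing data as independent of the fitted splines, which fails for general errors. We do not claim that their Theorem 3.3, on Kaplan–Meier responses, is false.

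By (3.1), $\exp(O(1+n\Delta^2/L^2))$ calls suffice at a fixed confidence level. This order of the exponent is necessary.

**Theorem 4.3 (Number of calls)** *Let $L=1$, $\Delta\le1/4$ and $n\Delta^2\ge600$. Consider any procedure which knows $\mu$ and $\Delta$ and has access to the learner only through at most $M$ calls, on adaptively chosen inputs of any size. There are a distribution, a learner and errors with $\Delta_n=\Delta$ such that the benchmark of variant I satisfies $\mathbf P[r_n=0]\ge0.9$, but the output $\hat m$ satisfies*
$$\mathbf P\big[\|\hat m-m\|_\mu^2\ge1/64\big]\ge0.9-Me^{-n\Delta^2/676}.$$

## 5 Proof of the main results

By scaling we assume $L=1$. Let $\mathbf P^\star$ be the probability measure under which the signs $U_i$ are drawn with means $Y_i^\star/2$, all other steps being unchanged. Under $\mathbf P^\star$ the pairs $(X_i,U_i)$ are i.i.d. with $\mathbf E^\star[2U_i\mid X_i]=m(X_i)$. In particular, the testing pairs are independent of the $f_j$.

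By Lemma B.1, every random variable $S\ge0$ with $\mathbf E^\star S\le4$ satisfies
$$\mathbf P[\ln S>n\varepsilon_t^2/3]\le2e^{-t}.\tag{5.1}$$

Continue the sequence $f_1,f_2,\dots$ indefinitely. Let $N$ be the first index whose error, in the norm of the respective variant, is at most $r_n$.

**Lemma 5.1** *In both variants, $\mathbf E^\star N\le4$.*

PROOF. Consider variant II. Let $\nu$ be the product of $\mu$ and the law of a fair sign. The kernel $K$ which copies one pair satisfies $K(u,\cdot)\ge\frac23\nu$. Under $\mathbf P^\star$, the law $Q$ of the copied pair $(x,v)$ has $\nu$-density $1+v\,m(x)/6\le7/6$. Hence $K(u,\cdot)\ge Q/2$. After the sign is multiplied by 6, the law $Q$ becomes $Q_m$.

For a given copy, let $\phi$ be the probability that the learner has error at most $r_n$ on it. Then
$$\int\sqrt\phi\,dQ^{n_l}\ge\int\phi\,dQ^{n_l}\ge1/2 .$$
Given the learning pairs, $N$ is geometric with mean $1/K^{\otimes n_l}\phi$. Lemma B.2 gives $\mathbf E^\star N\le4$.

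In variant I, condition on the covariates and apply the same argument to the signs alone. □

PROOF OF THEOREM 3.2. *Step 1: the tests.* Let $w=w_{jk}$. The minimality of $w$ gives $\langle w,f-g\rangle\ge\|w\|_\mu^2$ for $f\in\mathcal C_{jk}$ and $g\in\mathcal C_{kj}$. So if $m$ lies in one of these two sets, then $\langle w,m\rangle$ is on the corresponding side of the threshold in (2.2), at distance at least $\|w\|_\mu^2/2$.

Condition on the $f_j$. Under $\mathbf P^\star$, the summand $\xi=2U_iw(X_i)$ has mean $\langle w,m\rangle$ and second moment $4\|w\|_\mu^2$, and $|\xi|\le2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf E^\star e^{\pm(\xi-\mathbf E^\star\xi)/16}\le e^{\|w\|_\mu^2/64}.$$
Markov's inequality and $n_t\ge n/3$ give, for $j\ne k$ and $m\in\mathcal C_{jk}$,
$$\mathbf P^\star[k\text{ beats }j\mid f_1,f_2,\dots]\le\exp\big(-n\|w_{jk}\|_\mu^2/192\big).\tag{5.2}$$
The sets $\mathcal C_{jk}$ and $\mathcal C_{kj}$ are at least $D_{jk}/3$ apart in $\|\cdot\|$. Therefore
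$$D_{jk}>3\omega(\epsilon)\quad\Longrightarrow\quad\|w_{jk}\|_\mu\ge\epsilon .\tag{5.3}$$

*Step 2: the first good candidate.* If $N\le M$, let $I$ be the set of $k\le M$ with $D_{Nk}>\max\{3r_n,p_k\}$. Otherwise let $I$ be empty. Put
$$S=\sum_{k\in I}I_{[k\text{ beats }N]}\exp\big(n\|w_{Nk}\|_\mu^2/384\big).$$
For $k\in I$ we have $m\in\mathcal C_{Nk}$, and (5.3) gives $n\|w_{Nk}\|_\mu^2/384\ge2\ln k$. By (5.2), $\mathbf E^\star S\le\sum_kk^{-2}\le2$.

By (5.1) and Lemma 5.1, with $\mathbf P$-probability at least $1-4e^{-t}$, both $\ln N$ and $\ln S$ are at most $n\varepsilon_t^2/3$. Assume this and (3.1). Then $N\le M$ and $p_N\le3\omega(16\varepsilon_t)$.

Every $k\in I$ which beats $N$ has $\|w_{Nk}\|_\mu^2\le128\varepsilon_t^2<(16\varepsilon_t)^2$. By (5.3) it has $D_{Nk}\le3\omega(16\varepsilon_t)$. Consequently
$$q_N\le3\max\{r_n,\omega(16\varepsilon_t)\}.$$

*Step 3: the selected candidate.* If $k$ beats $j$, then either $D_{jk}\le p_k\le q_k$ or $D_{jk}\le q_j$. Thus $D_{jk}\le\max\{q_j,q_k\}$ for all $j,k$. Since $q_{\hat\jmath}\le q_N$, we obtain with (1.2)
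$$\|m_n-m\|\le r_n+q_N\le4r_n+48\,\omega(\varepsilon_t).$$
If $M\ge e^n$ and (3.1) fails, then $\varepsilon_t>1$. In that case $\omega(\varepsilon_t)$ is the diameter of $\mathcal F$ and the bound is trivial. □

PROOF OF THEOREM 3.1. Put $\rho_n=R_n(0,1/8)$. Markov's inequality gives $\rho_n\le8R_n$, and clearly $R_n(\Delta,\beta)\ge\rho_n$.

*Step 1: lower bounds.* Let $f,g\in\mathcal F$ with $\|f-g\|_\mu\le\Delta$. Take $Y^\star=f(X)$ or $Y^\star=g(X)$. With probability at least $3/4$,
$$\frac1n\sum_i|f(X_i)-g(X_i)|^2\le4\Delta^2 .$$
On this event set $\bar Y_i=(f(X_i)+g(X_i))/2$, and otherwise make no change. Then $\Delta_n\le\Delta$, and on the event the data are the same under both hypotheses. So under one of them any estimate has error at least $\|f-g\|/2$ with probability at least $3/8$. Hence
$$R_n(\Delta,\beta)\ge\omega(\Delta)/2.\tag{5.4}$$

Next let $\|f-g\|_\mu^2\le\ln(1/\beta)/(9n)$ and $Y^\star\in\{-1,1\}$. Since $|g|\le1/2$, the Kullback–Leibler divergence $\kappa$ between the two samples satisfies
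$$\kappa\le\tfrac43n\|f-g\|_\mu^2<\ln(1/(4\beta)).$$
Every test has an error probability of at least $e^{-\kappa}/4>\beta$ (Tsybakov (2009), Theorem 2.2). With (1.2),
$$R_n(\Delta,\beta)\ge\tfrac16\,\omega\big(\sqrt{\ln(1/\beta)/n}\big),\qquad\text{and in particular}\quad\omega(n^{-1/2})\le6\rho_n .\tag{5.5}$$
If $\rho_n=0$, then $\mathcal F$ has diameter zero and the theorem is trivial. Assume $\rho_n>0$.

*Step 2: a learner with $r_n\le576\rho_n$.* Choose an estimate $\hat m$ for exact samples of size $n$ whose error is at most $2\rho_n$ with probability at least $7/8$. Fix $f_0\in\mathcal F$ and write $Tf=f_0+(f-f_0)/96$. By convexity, $T$ maps $\mathcal F$ into itself.

Given $n_l$ observations from $Q_m$, fill $n$ positions independently as follows.

- With probability $1/8$, take the next unused observation $(X,Y')$ and enter $(X,\ Y'/12+11f_0(X)/12)$.
- Otherwise, or if no observation is left, enter $(X',f_0(X'))$ with a new $X'\sim\mu$.

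By Markov's inequality the observations run out with probability at most $1/4$. Apart from this event, the result coincides with an i.i.d. sample with design $\mu$, responses bounded by 1 and regression function $Tm$.

Apply $\hat m$ to it. Let the learner return the first $f\in\mathcal F_0$ with $\|Tf-\hat m\|\le4\rho_n$, or a fixed element if there is none. With probability at least $5/8$ we have $\|\hat m-Tm\|\le2\rho_n$. Then such an $f$ exists and $\|f-m\|\le96\cdot6\rho_n$.

*Step 3: conclusion.* Apply Theorem 3.2 to this learner with $M=\lceil e^n\rceil$. With probability at least $1-4e^{-t}$,
$$\|m_n-m\|\le2304\rho_n+48\,\omega(\Delta_n)+48\,\omega\big(\sqrt{6t/n}\big).$$
The choice $t=\ln(4/\beta)$ gives the upper bounds in probability.

By (1.2) and (5.5), $\omega(\sqrt{6t/n})\le6(1+\sqrt{6t})\rho_n$. Integration over $t$ gives
$$\mathbf E\|m_n-m\|\le c\rho_n+48\,\mathbf E\,\omega(\Delta_n)$$
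with a universal $c$. This proves the bound in expectation. For $\Delta_n=0$ it also shows $R_n\le c\rho_n$, which together with (5.4) and (5.5) proves the lower bound. □

PROOF OF THEOREM 3.3. Put $e_j=\|f_j-m\|_\mu^2$. Let $\hat e_j$ be the average over the testing data of
$$\xi=|f_j(X_i)-2U_i|^2-|m(X_i)-2U_i|^2 .$$
We have $|\xi|\le6|f_j(X_i)-m(X_i)|\le12$. Given the $f_j$, therefore, $\mathbf E^\star\xi=e_j$ and $\mathbf E^\star\xi^2\le36e_j$. It follows that
$$\mathbf E^\star e^{\pm\xi/72}\le\exp\big((\pm e_j+e_j/2)/72\big).$$
Put $a=n_t/72\ge n/216$ and
$$S_1=\sum_{j\le M}j^{-2}e^{a(e_j/2-\hat e_j)},\qquad S_2=\sum_{j\le M}j^{-2}e^{a(\hat e_j-3e_j/2)} .$$
Both variables have $\mathbf P^\star$-expectation at most 2.

The index $\hat\jmath$ minimizes $a\hat e_j+2\ln j$. So for every outcome and every $j\le M$,
$$\frac{ae_{\hat\jmath}}2\le\ln S_1+a\hat e_j+2\ln j\le\ln S_1+\ln S_2+\frac{3ae_j}2+4\ln j .$$
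Applying (5.1) to $S_1$ and $S_2$ proves (a).

For (b), apply (5.1) also to $N$ and take $j=N$. If $M\ge e^n$ and (3.1) fails, then $\varepsilon_t^2>3$, while the squared error is at most 4. Finally, (3.2) follows by integration over $t$, because a conditional median of a nonnegative variable is at most twice its conditional mean. □

## 6 Proof of Theorems 4.1–4.3

PROOF OF THEOREM 4.1. Let $\Lambda$ be the cumulative hazard of $C$, so that $\Lambda(B)\le\ln(1/\gamma)$. Use the filtration in which all $(X_i,Y_i)$ are known initially and each $C_i$ is revealed when it occurs.

We use the martingale representation of the product-limit estimate (Gill (1980), Section 3.2), which allows discontinuities. It states that $1-G_n(t)/G(t)=W(t)$ for $t\le\max_iZ_i$, where $W$ is a square integrable martingale on $[0,B]$ with
$$d\langle W\rangle(u)=\Big(\frac{G_n(u-)}{G(u)}\Big)^2\frac{I_{[H(u)>0]}}{H(u)}\big(1-\Lambda(\{u\})\big)\,d\Lambda(u).$$
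Each $Z_i$ is a stopping time. By Doob's inequality,
$$\sum_i\mathbf E\sup_{t\le Z_i}W(t)^2\le4\,\mathbf E\int_{[0,B]}H\,d\langle W\rangle\le4\gamma^{-2}\ln(1/\gamma).$$
From (1.1) we get $|Y_i^\star|\le L/2$ and $|\bar Y_i-Y_i^\star|\le(L/2)\sup_{t\le Z_i}|W(t)|$. This proves the first claim.

For fixed $t$ the sequence $n\varepsilon_t^2$ is therefore tight, so (3.1) holds with probability tending to one. Theorem 3.3(b) gives the second claim.

By (1.2), (5.5) and $\rho_n\le8R_n$, we have $\omega(\Delta_n)\le48(1+\sqrt n\Delta_n/L)R_n$. Theorem 3.1 now gives the third claim. □

PROOF OF THEOREM 4.2. *Step 1: a favourable design.* Put $\eta=n^{-1/5}$ and divide $[0,1]$ into $n$ equal cells. Call a cell *special* if it contains exactly five covariates $t_0<\dots<t_4$, all from the learning data, and
$$t_1-t_0\le\eta/n,\qquad t_2-t_1\ge1/(2n),\qquad t_4-t_2\le\eta/n .$$
A given cell is special with probability
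$$q=\binom{n_l}5n^{-5}(1-1/n)^{n-5}v(\eta),$$
where $v(\eta)\asymp\eta^3$ is the probability of the spacing conditions. Two given cells are both special with probability $(1+o(1))q^2$. Since $nq\asymp n^{2/5}$, Chebyshev's inequality shows that the number of special cells is in $[nq/2,2nq]$ with probability tending to one.

Let $E$ be the event that this holds, that all gaps between covariates are at least $n^{-3}$, and that the three smallest covariates belong to the testing data. Then $\mathbf P[E]\to1/8$. Outside $E$, and for small $n$, put $\bar Y_i=Y_i^\star$.

*Step 2: a spline whose error the testing data cannot see.* For a special cell, let $b$ be the cubic B-spline with knots $t_0,\dots,t_4$. It vanishes outside $(t_0,t_4)$ and satisfies (de Boor (2001))
$$0\le b\le1,\qquad\int b=\frac{t_4-t_0}4,\qquad|b'|\le\frac3{\min\{t_3-t_0,\ t_4-t_1\}}\le6n .$$
Hence $b\le6\eta$ at the five knots. By the Cauchy–Schwarz inequality, $\int b^2\ge1/(32n)$.

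Put $s=m+\frac12\sum b$, summing over the special cells. This is a natural cubic spline with knots at the learning covariates. It takes values in $[0,3/4]$ and equals $m$ at every testing covariate. On $E$,
$$\sum_{i\le n}|s(X_i)-m(X_i)|^2=O(nq\eta^2)=O(1),\qquad\|s-m\|_\mu^2\ge q/256\asymp n^{-3/5}.$$

Let $\lambda_0=2^{-n}\ln n$ and
$$y_i^0=s(X_i)+n_l\lambda_0\big(s'''(X_i+)-s'''(X_i-)\big)\qquad(i\le n_l).$$
Two integrations by parts show that $s$ satisfies the normal equations for $y^0$, so $\mathcal S_{2,\lambda_0}y^0=s$. Between knots, $s$ is a bounded cubic on an interval of length at least $n^{-3}$. Thus $|s'''|=O(n^9)$, and $y_i^0-s(X_i)$ is exponentially small.

*Step 3: this spline is selected.* For $(k,\lambda)\ne(2,\lambda_0)$, consider the linear map which sends $y$ to the values of $(\mathcal S_{k,\lambda}-\mathcal S_{2,\lambda_0})y$ at the three smallest covariates. These points lie to the left of all knots. The map is not zero, for the following reasons.

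- If $k=1$, then $\mathcal S_{1,\lambda}y$ is constant there, whereas $\mathcal S_{2,\lambda_0}$ reproduces the function $x$.
- If $k\ge3$, then $\mathcal S_{k,\lambda}$ reproduces $x^2$, whereas $\mathcal S_{2,\lambda_0}y$ is affine there.
- If $k=2$, both splines are affine there, so equality would extend to the first knot. Let $y$ be the unit vector of that knot. The fitted value there is $y^\top(I+n_l\lambda\Omega)^{-1}y$, where $\Omega$ is the nonnegative definite penalty matrix. The kernel of $\Omega$ consists of the affine data vectors, so $\Omega y\ne0$. The fitted value is therefore strictly decreasing in $\lambda$.

Let $y$ be the first vector, in an enumeration of $\mathbb Q^{n_l}$, which avoids the kernels of these finitely many maps and satisfies
$$\max_i|y_i-y_i^0|<1/n,\qquad\sup|\mathcal S_{2,\lambda_0}y-s|<1/n .$$
Use $y$ as the learning responses and the values of $\mathcal S_{2,\lambda_0}y$ as the testing responses. Then $n\Delta_n^2=O(1)$ and $\max_i|\bar Y_i-Y_i^\star|=O(\eta)$.

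The testing responses lie in $(-1,1)$. So even after truncation, $(2,\lambda_0)$ is the only pair with testing error zero. It is selected, and its squared error is at least a constant times $n^{-3/5}$. □

PROOF OF THEOREM 4.3. Let $\mu$ be uniform on $D$ points, with $D$ large. Independently at each point, draw $g(x)\in\{-\frac12,\frac12\}$ and $s(x)\in\{-1,1\}$ uniformly. Put
$$m=g+\Delta s,\qquad Y_i^\star=m(X_i),\qquad\bar Y_i=g(X_i).$$
The learner accepts an input $(x_i,y_i)_{i\le k}$ if $k\ge n_l$, the $x_i$ are distinct support points, $|y_i|\le6$, and
$$\frac1k\sum_{i\le k}s(x_i)\big(y_i-g(x_i)\big)\ge\Delta/2 .$$
It returns $m$ if it accepts and $0$ otherwise.

For large $D$ the learning covariates are distinct with probability at least $0.9$. Given distinct covariates, Hoeffding's inequality shows that a sample from $Q_m$ is rejected with probability at most $e^{-n_l\Delta^2/288}<1/2$. In that case $r_n=0$.

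Now run the procedure with every call answered by $0$. Its inputs are then independent of $s$, given $g$. Since $|y_i-g(x_i)|\le13/2$, Hoeffding's inequality for the signs $s(x_i)$ shows that each input would be accepted with probability at most
$$e^{-n_l\Delta^2/338}\le e^{-n\Delta^2/676}.$$
So this run agrees with the real one outside an event of probability at most $Me^{-n\Delta^2/676}$.

Given the data and the output of this run, the values of $m$ at unobserved points are independent and symmetric, with $|m|\ge1/4$. The number of points with $|\hat m-m|\ge1/4$ thus dominates a binomial variable with parameters $D-n$ and $1/2$. For large $D$ it exceeds $D/4$ with probability at least $0.9$.

The claimed bound therefore holds on average over $(g,s)$, and hence for some fixed $(g,s)$. □

## A A result for fixed design regression

Let $\mathcal F\subset\mathbb R^n$ be convex and let $\|\cdot\|$ be any seminorm on $\mathbb R^n$. One observes $\bar y=m+\xi+e$, where $m\in\mathcal F$ and $\xi\sim N(0,I)$. The vector $e$ may depend arbitrarily on $\xi$ and has Euclidean norm $|e|\le\Delta$. Define $R(\Delta,\beta)$ and $\omega$ as before, with $|\cdot|$ in place of $\|\cdot\|_\mu$.

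**Theorem A.1** *For $0<\beta\le1/8$, up to universal constants,*
$$R(\Delta,\beta)\asymp R(0,1/8)+\omega\big(\Delta+\sqrt{\ln(1/\beta)}\big).$$

PROOF. The lower bound follows as in (5.4) and (5.5). One uses $e=\pm(g-f)/2$ and the divergence $|f-g|^2/2$.

For the upper bound, translate so that $0\in\mathcal F$. With independent standard normal vectors $z,z',z_1,z_2,\dots$, put
$$u=\bar y+z,\qquad u^\pm=u\pm\sqrt2z',\qquad v_j=u^++\sqrt{12}\,z_j .$$
Let $\mathbf P^\star$ correspond to $u=m+\xi+z$. Under it, $u^+$ and $u^-$ are independent $N(m,4I)$ vectors, and $v_j/4\sim N(m/4,I)$.

Fix $\rho>R(0,1/8)$ and an estimate $\hat m$ which attains the error $\rho$ with probability at least $7/8$. Let $f_j$ be the first element $f$ of a countable dense subset of $\mathcal F$ with $\|f/4-\hat m(v_j/4)\|\le2\rho$, or $0$ if there is none. Since $m/4\in\mathcal F$, the median error of $f_j$ under $\mathbf P^\star$ is at most $12\rho$.

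The proof of Theorem 3.2 uses the model only through (5.1), Lemma 5.1 and (5.2). All three hold here if the factor $n/L^2$ is replaced by 3, so that $\varepsilon_t^2=\Delta^2+2t$.

- The likelihood ratio has conditional second moment $e^{|e|^2}$. The proof of Lemma B.1 gives (5.1).
- Corresponding coordinates of $u^+$ and $v_j$ have correlation $\tau=1/2$. Borell (1982) proved $\|K\phi\|_q\ge\|\phi\|_p$ for this Gaussian kernel whenever $q<p<1$ and $\tau^2\le(1-p)/(1-q)$. The choice $p=1/2$, $q=-1$ gives $\mathbf E^\star N\le4$.
- With the statistic $\langle w_{jk},u^-\rangle$ in (2.2), the error probability is at most $e^{-|w_{jk}|^2/32}$. This implies (5.2).

Take $t=\ln(4/\beta)$ and $M=\lceil\exp(\varepsilon_t^2)\rceil$. We obtain $R(\Delta,\beta)\le48\rho+48\,\omega(\varepsilon_t)$. □

## B Two auxiliary lemmata

**Lemma B.1** *In the setting of Section 5, every random variable $S\ge0$ satisfies*
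$$\mathbf P[\ln S>n\Delta_n^2/3+2t]\le e^{-t}\sqrt{\mathbf E^\star S}.$$

PROOF. Put $\Gamma=n\Delta_n^2/3$ and $\ell=d\mathbf P/d\mathbf P^\star$. Given all $(X_i,Y_i^\star,\bar Y_i)$, the second moment of $\ell$ under $\mathbf P^\star$ is
$$\prod_{i=1}^n\Big(1+\frac{(\tilde Y_i-Y_i^\star)^2}{4-(Y_i^\star)^2}\Big)\le e^\Gamma .$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\big[\sqrt S\,e^{-\Gamma/2}\big]=\mathbf E^\star\big[\sqrt S\,\ell e^{-\Gamma/2}\big]\le\sqrt{\mathbf E^\star S}.$$
Markov's inequality completes the proof. □

The second lemma is a reverse hypercontractive inequality of the type established by Mossel, Oleszkiewicz and Sen (2013). We give a direct proof of the form needed here.

**Lemma B.2** *Let $P_i$ be probability measures and $K_i$ Markov kernels. Put $Q_i=P_iK_i$ and assume $K_i(u,\cdot)\ge Q_i/2$ for all $u$. Let $P,K,Q$ be the corresponding finite products. Every bounded measurable $\phi\ge0$ satisfies*
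$$\int\frac{dP}{K\phi}\le\Big(\int\sqrt\phi\,dQ\Big)^{-2}.$$

PROOF. By monotone convergence we may assume that $\phi$ is bounded away from zero.

For one factor, normalize $\int\phi\,dQ=1$. Write $K=(Q+K')/2$, where $K'$ is a Markov kernel with $PK'=Q$. Jensen's inequality gives
$$\int\frac{dP}{K\phi}=\int\frac{2\,dP}{1+K'\phi}\le\int\frac{2\,dQ}{1+\phi}.$$
Since $(\sqrt\phi+1)^2\le2(1+\phi)$,
$$\frac2{1+\phi}=1-\frac{\phi-1}2+\frac{(\phi-1)^2}{2(1+\phi)}\le1-\frac{\phi-1}2+(\sqrt\phi-1)^2 .$$
With $s=\int\sqrt\phi\,dQ$, the integral is thus at most $3-2s\le s^{-2}$.

Write $\|h\|_{q,P}=(\int h^q\,dP)^{1/q}$. The assertion then reads $\|K\phi\|_{-1,P}\ge\|\phi\|_{1/2,Q}$. Suppose it holds for $K_1$ and $K_2$, and put $h(v_1,u_2)=\int\phi(v_1,v_2)K_2(u_2,dv_2)$. We apply the assertion for $K_1$, Minkowski's inequality for the exponent $-2$ (where it is reversed), and the assertion for $K_2$:
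$$\|K\phi\|_{-1,P}^{1/2}\ge\Big\|\int\sqrt h\,dQ_1\Big\|_{-2,P_2}\ge\int\|\sqrt h\|_{-2,P_2}\,dQ_1\ge\iint\sqrt\phi\,dQ_2\,dQ_1 .$$
Induction on the number of factors completes the proof. □
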